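\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}

\title{\bf Nonparametric Identification of Latent Confounding with Instruments: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the identification theorem of Sun and Zhang (2026, Theorem 5). It asserts that a representation which is independent of an instrument and sufficient for the outcome recovers an unmeasured confounder, and with it the counterfactual marginals. First, we show that the theorem is false as stated: two smooth models satisfy all of its assumptions, share one observed distribution, and have average treatment effects $0$ and $2/9$. Second, we give a short proof of a corrected theorem with the same conclusions. Recovery holds exactly when the representation is independent of the instrument \emph{given the confounder}, and either of two conditions on the model makes this automatic. The proof needs only elementary properties of conditional expectation. For binary treatments we characterize the models in which the original recovery claim is true, and show that the original assumptions still identify a positively weighted treatment effect.
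\end{abstract}

\section{Introduction}

Potential outcomes are hard to compare when a variable that drives both treatment and outcome goes unrecorded. An instrumental variable (IV) helps, but the classical argument yields only a local effect \citep{air}. Identification of whole counterfactual distributions usually rests on an outcome that is monotone in a scalar unobservable \citep{ch,vx,nas}. The main identification result of \citet[Theorem 5]{sz} dispenses with monotonicity. It asserts that injectivity and completeness suffice to recover the confounder up to an invertible map, after which the average treatment effect (ATE) follows by adjustment.

That statement is false, so we cannot prove it at its stated strength. Our first contribution is a counterexample to both of its conclusions. The ATE is not a function of the observed distribution under its assumptions, so any repair must restrict the model further. The example reflects the latent variable in one treatment arm, a device used by \citet{nk} for unconfounded counterfactuals. Here the reflection preserves independence from a complete instrument and changes the ATE itself.

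Our second contribution is a corrected theorem with a short proof. We isolate the missing hypothesis, which is necessary and sufficient for recovery, and derive it from either of two conditions on the model. One is the variability condition of \citet{kong} and \citet{ng}, which the argument of Sun and Zhang uses implicitly. The other is a separation condition on the propensities. It covers ordinary probit and logit designs, including some in which the first condition fails. The proof replaces the analysis of preimage sets by a single application of completeness, and needs no continuity, dimension matching or back-door criterion. The completeness step is the classical argument for maximal ancillarity \citep{basu,mr}.

The paper proceeds as follows. Section~\ref{sec:false} sets out the model and the counterexample, and Section~\ref{sec:true} gives the corrected theorem. Section~\ref{sec:binary} treats binary treatments under the original assumptions alone. Section~\ref{sec:disc} discusses the consequences. Complete proofs are in the Appendix.

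\section{Counterfactual marginals with unmeasured confounding: the stated theorem and a counterexample}\label{sec:false}

\subsection{Model and assumptions}

The data consist of an instrument $S$, a treatment $A$ and a real outcome $Y$. We write $Z$ and $W$ for the confounder $Z_C$ and the representation $\widehat Z_C$ of \citet{sz}. Variables take values in standard Borel spaces, maps are Borel, and $P_V$ is the law of $V$. A variable is \emph{a function of} $V$ if it equals a Borel function of $V$ almost surely. The following assumptions restate their Assumptions 3.1--3.4.

\begin{assumption}[Structural equations]\label{a1}
$Z=f(\varepsilon_C)$, $Z_S=h(Z,S,\varepsilon_S)$, $A=g_A(Z_S)$ and $Y=Y(A)$, where $Y(a)=g_Y(a,Z)$. Each $g_Y(a,\cdot)$ is injective, so that $Z$ is a function of $(A,Y)$.
\end{assumption}

\begin{assumption}[IV conditions]\label{a2}
$S$, $\varepsilon_C$ and $\varepsilon_S$ are mutually independent.
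\end{assumption}

\begin{assumption}[Completeness]\label{a3}
For $P_Z$-almost every $z$, if $b$ is bounded and $\E[b(Z_S)\mid Z=z,S=s]=0$ for $P_S$-almost every $s$, then $b(Z_S)=0$ almost surely given $Z=z$.
\end{assumption}

\begin{assumption}[Positivity]\label{a4}
For each treatment level $a$, $\pi_a(Z):=P(A=a\mid Z)$ lies in $(0,1)$ almost surely, and $\E|Y(a)|<\infty$.
\end{assumption}

Positivity at every level makes the treatment discrete. Remark~\ref{r:cont} covers continuous treatments.

\begin{definition}[Admissibility and recovery]
A representation $W=e(A,Y)$ is \emph{admissible} if $W\indep S$ and $Y\indep Z\mid(A,W)$. It \emph{recovers} $Z$ if $W$ and $Z$ are functions of each other, that is, if $W=\psi(Z)$ with $\psi$ invertible outside null sets.
\end{definition}

Theorem 5 of \citet{sz} claims that, under Assumptions~\ref{a1}--\ref{a4}, every admissible $W$ recovers $Z$ and satisfies
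\begin{equation}\label{eq:adj}
\E[u(Y(a))]=\E\big[\E[u(Y)\mid A=a,W]\big]
\end{equation}
for $u(y)=y$. Their Remark 6 extends this to indicators of half-lines.

\subsection{Non-identification}

\begin{theorem}[Non-identification]\label{t:false}
Let $S\sim\mathrm{Unif}(-1,1)$, $\varepsilon_S\sim N(0,1)$ and $Z\in(-1,1)$ be independent. With $\Phi$ the standard normal distribution function, put
\[
Z_S=\Phi^{-1}(p(Z,S))+\varepsilon_S,\qquad A=\1\{Z_S>0\},
\]
and consider two models:
\[
\begin{array}{l|ccc}
 & \text{density of }Z & p(z,s) & Y(a)\\ \hline
\text{Model I} & 1/2 & (3+z+s)/6 & Z\\
\text{Model II} & (3+z)/6 & (3+z+s)/(6+2z) & (2a-1)Z
\end{array}
\]
Both satisfy Assumptions~\ref{a1}--\ref{a4}, and they give the same law to $(S,A,Y)$. Their ATEs are $0$ and $2/9$. In Model I the representation $W=(2A-1)Y$ is admissible, is not a function of $Z$, and violates \eqref{eq:adj}.
\end{theorem}

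The proof, in Appendix~\ref{p:false}, is one density calculation.

\begin{remark}[Where the original argument fails]
Step 1(a) in Appendix C of \citet{sz} infers from completeness that an event which depends on $Z_S$ cannot be independent of $S$. Completeness gives this for each fixed $z$, but the dependence can cancel when $z$ is integrated out. In Model I, $P(W>0\mid Z=z,S=s)$ has slope $1/6$ in $s$ for $z>0$ and slope $-1/6$ for $z<0$. In classical terms, completeness makes $Z$ a maximal ancillary for $s$ \citep{mr}, and maximal ancillaries need not be unique \citep{basu}.
\end{remark}

\begin{remark}[A finite example]
Let $S$ and $Z$ be independent fair bits, $Z_S=A$, $P(A=1\mid Z,S)=(1+Z+S)/4$ and $Y(a)=Z$. Then $W=A+Y \bmod 2$ has $P(W=1\mid S)=3/8$ and is admissible. Formula \eqref{eq:adj} returns an ATE of $5/8-3/8$, although the treatment has no effect.
\end{remark}

\section{Recovering the confounder via the conditional law of the instrument}\label{sec:true}

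\subsection{Identification}

We give two ways of excluding the cancellation. The first is condition A4 of \citet{kong}, or A1 of \citet{ng}, read modulo null sets.

\begin{assumption}[Joint variability]\label{a:joint}
Every event in $\sigma(Z,Z_S)$ that is independent of $S$ belongs to $\sigma(Z)$, up to a null set.
\end{assumption}

The second concerns the propensities $p_a(z,s)=P(A=a\mid Z=z,S=s)$. At a common value of $z$ they sum to one. We require that propensities taken at different values of $z$ cannot imitate this.

\begin{assumption}[Separation]\label{a:sep}
There is a set $\mathcal Z_0$ with $P(Z\in\mathcal Z_0)=1$ and the following property. If $J$ is a set of treatment levels, $z_a\in\mathcal Z_0$ and $c_a>0$ for $a\in J$, and
\[
\sum_{a\in J}c_a\,p_a(z_a,s)=1\quad\text{for $P_S$-almost every }s,
\]
then the points $z_a$ all coincide.
\end{assumption}

\begin{theorem}[Identification]\label{t:true}
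Let Assumptions~\ref{a1}--\ref{a4} hold, and let $W$ be admissible.
\begin{enumerate}
\item $W$ recovers $Z$ if and only if $W\indep S\mid Z$. In that case, for every level $a$ and every $u$ with $\E|u(Y(a))|<\infty$,
\[
\E[u(Y)\mid A=a,W]=u(Y(a))\quad\text{almost surely}.
\]
In particular, \eqref{eq:adj} gives the counterfactual marginals and the ATE.
\item The condition $W\indep S\mid Z$ holds under Assumption~\ref{a:joint}, and also under Assumption~\ref{a:sep}.
\end{enumerate}
\end{theorem}

Part 1 covers every instance in which the conclusion of the original theorem is true. Part 2 restores that conclusion for all admissible $W$, with no new constraint on the learner. Since $Y(a)=\E[Y\mid A=a,W]$, the joint law of the potential outcomes is then identified as well.

The proof of Part 1 has three steps. Sufficiency makes $Z$ a function of $(A,W)$, completeness makes $W$ a function of $Z$, and positivity lets us fix the value of $A$. For Part 2 under separation, we compute the law of $S$ given $W$ by Bayes' rule. Appendix~\ref{p:true} has the details.

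\begin{remark}[Designs with separation]\label{r:ex}
Appendix~\ref{p:ex} verifies Assumption~\ref{a:sep} for two families with real $Z$.
\begin{enumerate}
\item[(i)] Binary treatments with $p_1(z,s)=G(m(s)+\beta z)$, where $G$ is a real-analytic distribution function, $\beta\ne0$, and $m(S)$ has a Lebesgue density. This includes the binary treatment mechanism simulated in \citet[Section 5.2]{sz}.
\item[(ii)] Treatments in $\{0,\dots,k-1\}$ with $p_a(z,s)\propto e^{a(z+s)}$, where $S$ is real and not concentrated on a finite set.
\end{enumerate}
By contrast, joint variability fails when $Z_S=m(S)+\beta Z+\varepsilon_S$, with $Z$ standard normal and $\varepsilon_S$ of full support. The event $\{Z(Z_S-\beta Z)>0\}$ then has probability $1/2$ given $S$ and is not determined by $Z$.
\end{remark}

\begin{remark}[Continuous treatments]\label{r:cont}
Replace positivity by $P_A\otimes P_Z\ll P_{(A,Z)}$. By Fubini's theorem, an almost sure identity in $(A,Z)$ then remains true with $A$ fixed at $P_A$-almost any $a$. This is the only use of positivity in Part 1 and in the joint variability case. Both therefore extend to arbitrary treatments, with \eqref{eq:adj} valid for almost every $a$.
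\end{remark}

\section{Binary treatments: what the original assumptions identify}\label{sec:binary}

Let $A\in\{0,1\}$, and let $\|\cdot\|$ be the norm of $L^1(P_S)$. We split the effect of the instrument at $z$ into a strength and a direction:
\[
d_z=p_1(z,\cdot)-\pi_1(z),\qquad \omega(z)=\|d_z\|,\qquad \kappa(z)=d_z/\omega(z).
\]
The strength is positive almost everywhere, since otherwise completeness applied to $b=g_A-\pi_1(z)$ would force $A=\pi_1(z)\in(0,1)$. On the exceptional null set, let $\kappa$ be any fixed unit vector. The finite measure $\mu(dz)=\omega(z)P_Z(dz)$ thus has the same null sets as $P_Z$. A \emph{symmetry} is a $\mu$-preserving map $\tau$, invertible outside null sets, with $\kappa\circ\tau=\kappa$ almost everywhere.

Let $\ell$ be the $P_S$-density of the conditional law of $S$ given $(A,Y)$, and put $D=\|\ell-1\|$. Both are determined by $(A,Y)$ and the observed distribution. Bayes' rule gives $\ell=p_A(Z,\cdot)/\pi_A(Z)$, so
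\begin{equation}\label{eq:polar}
\ell-1=(2A-1)\,D\,\kappa(Z),\qquad D=\omega(Z)/\pi_A(Z).
\end{equation}

\begin{theorem}[Binary treatments]\label{t:bin}
Let $A\in\{0,1\}$, and suppose only Assumptions~\ref{a1}--\ref{a4}.
\begin{enumerate}
\item (Exact criterion) Every admissible representation recovers $Z$ if and only if every symmetry equals the identity almost everywhere.
\item (Monotone mechanisms) If $Z$ and an admissible $W=e(A,Y)$ are real, and $z\mapsto e(a,g_Y(a,z))$ is nondecreasing for $a=0,1$, then $W$ recovers $Z$ and \eqref{eq:adj} holds.
\item (Weighted effects) For bounded $u$, and for $u(y)=y$,
\[
\E[\omega(Z)\,u(Y(a))]=\E[\1\{A=a\}\,D\,u(Y)].
\]
Hence the $\omega$-weighted marginals and the $\omega$-weighted ATE are identified.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{p:bin}, shows that weighting by $D$ gives $W$ the same law in both arms. Part 2 is close to results of \citet{vx} and \citet[Theorem 5.2]{nas}, and is proved here without continuity or smoothness. For a binary instrument, Part 3 is akin to the density contrasts of \citet{dhm}.

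\begin{remark}[An explicit representation]
The function $c_0p_0(z_0,\cdot)+c_1p_1(z_1,\cdot)$ is constant exactly when $c_0d_{z_0}=c_1d_{z_1}$. So separation says that $\kappa$ is injective outside a null set. In that case \eqref{eq:polar} shows that $(2A-1)(\ell-1)/\|\ell-1\|$ recovers $Z$.
\end{remark}

\begin{remark}[Binary instruments]
If $S$ is binary, the mean-zero functions $d_z$ lie on a line, so $\kappa$ takes at most two values almost everywhere. Suppose also that $Z$ has no atoms. A level set of $\kappa$ with positive measure is then isomorphic, as a measure space, to an interval \citep[Theorem 17.41]{kechris}. Reflecting that interval gives a nontrivial symmetry. The original recovery claim thus fails in every model with a binary instrument, a binary treatment and an atomless confounder.
\end{remark}

\section{Discussion}\label{sec:disc}

Completeness at each value of the confounder does not let an instrument distinguish one value from another. Separation supplies that ability, and for binary treatments monotonicity can take its place. Once the cancellation is excluded, identification takes a few lines.

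The estimation theory of \citet[Theorem 6]{sz} assumes that the learned representation converges to an invertible function of the confounder. By Theorem~\ref{t:false}, exact independence and exact reconstruction do not secure this under their assumptions. Their results for observed confounding do not rely on their Theorem 5, and we have not examined them here.

Two limitations remain. As in the original statement, the outcome must be determined by the treatment and the confounder. Also, beyond two treatment levels our conditions on the model are only shown to be sufficient.

\appendix
\section*{Technical Appendix}

\section{Proof of non-identification (Theorem~\ref{t:false})}\label{p:false}

\begin{proof}
\textbf{Step 1. The assumptions hold.}
Assumptions~\ref{a1} and~\ref{a2} hold by construction. In both models $P(A=1\mid Z,S)=p(Z,S)\in(1/6,5/6)$ and $Y(a)$ is bounded, which gives Assumption~\ref{a4}.

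Given $Z=z$ and $S=s$, the variable $Z_S$ is normal with unit variance, and its mean is continuous and strictly increasing in $s$. A normal location family whose mean ranges over an interval is complete \citep[Theorem 4.3.1]{lr}. Since $\E[b(Z_S)\mid Z=z,S=s]$ is continuous in $s$ for bounded $b$, Assumption~\ref{a3} follows. So does its version for sets in \citet{sz}, for every $\mathcal B$ with $0<P(Z_S\in\mathcal B)<1$. (No model can satisfy that version for a set of full measure.)

\medskip\noindent\textbf{Step 2. The observed laws agree.}
Put $W=(2A-1)Y$, so that $W=(2A-1)Z$ in Model I and $W=Z$ in Model II. Given $S=s$, the densities of $(A,W)$ at $(1,w)$ and $(0,w)$ are
\begin{align*}
\text{Model I:}&\quad \tfrac12\,p(w,s)=\frac{3+w+s}{12}, & \tfrac12\{1-p(-w,s)\}&=\frac{3+w-s}{12},\\
\text{Model II:}&\quad \tfrac{3+w}{6}\,p(w,s)=\frac{3+w+s}{12}, & \tfrac{3+w}{6}\{1-p(w,s)\}&=\frac{3+w-s}{12}.
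\end{align*}
Since $Y=(2A-1)W$, the law of $(S,A,Y)$ is the same in both models.

\medskip\noindent\textbf{Step 3. Both conclusions fail.}
Summing over the two arms shows that $W$ has density $(3+w)/6$ given any $s$. Hence $W\indep S$ and $\E W=1/9$. Also $Y$ is a function of $(A,W)$, so $W$ is admissible. In Model I, given $Z=z\neq0$, it takes each of the values $\pm z$ with positive probability, so it is not a function of $Z$.

Finally, $\E[Y\mid A=a,W]=(2a-1)W$, so \eqref{eq:adj} returns an ATE of $2\E W=2/9$. The true ATE is $0$ in Model I and $2\E Z=2/9$ in Model II.
\end{proof}

\section{Proof of identification (Theorem~\ref{t:true})}\label{p:true}

\begin{proof}
Embed the state spaces of $Z$ and $W$ as Borel subsets of $[0,1]$. Since $P(A=a,Z\in N)=\E[\pi_a(Z)\1_N(Z)]$, positivity has the following consequence:
\begin{equation}\label{eq:F}
\text{an identity in $Z$ that holds a.s.\ on $\{A=a\}$ holds a.s.}
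\end{equation}

\noindent\textbf{Step 1. $Z$ is a function of $(A,W)$.}
Given $(A,W)$, the variable $Z$ is independent of $(A,Y)$ and is also a function of $(A,Y)$. It is therefore conditionally independent of itself, so $\mathrm{Var}(Z\mid A,W)=0$. Thus $Z=r(A,W)$ for some $r$, and $Y$ is a function of $(A,W)$ too.

\medskip\noindent\textbf{Step 2. If $W\indep S\mid Z$, then $W$ is a function of $Z$.}
Put $\psi(Z)=\E[W\mid Z]$. Then $W-\psi(Z)$ is a bounded function of $(Z,Z_S)$ with conditional mean zero given $(Z,S)$. Completeness, applied at almost every $z$, gives $W=\psi(Z)$.

\medskip\noindent\textbf{Step 3. Inversion and adjustment.}
Suppose $W=\psi(Z)$ and fix $a$. By Step 1, on $\{A=a\}$ we have almost surely
\[
Z=r(a,W),\qquad m(W)=u(g_Y(a,Z)),
\]
where $m(w)$ is any version of $\E[u(Y)\mid A=a,W=w]$. Both are identities in $Z$, so by \eqref{eq:F} they hold almost surely. The first says that $W$ recovers $Z$, and the second is the formula in Part 1. Conversely, any function of $Z$ is independent of $S$ given $Z$. This proves Part 1.

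\medskip\noindent\textbf{Step 4. The two sufficient conditions.}
Under Assumption~\ref{a:joint}, each event $\{W\in B\}$ lies in $\sigma(Z)$ up to a null set, so $W\indep S\mid Z$.

Now suppose Assumption~\ref{a:sep}. Since $Z\indep S$, the law of $S$ given $(A,Z)$ has $P_S$-density $p_A(Z,\cdot)/\pi_A(Z)$. By Step 1, conditioning on $(A,Z)$ is the same as conditioning on $(A,W)$. Averaging over $A$ given $W=w$ therefore yields the density of $S$ given $W=w$, which is $1$ because $W\indep S$. So for almost every $w$,
\[
\sum_{a\in J(w)}\frac{P(A=a\mid W=w)}{\pi_a(r(a,w))}\;p_a(r(a,w),s)=1\quad\text{for $P_S$-almost every }s,
\]
where $J(w)=\{a:P(A=a\mid W=w)>0\}$. For almost every $w$ the points $r(a,w)$, $a\in J(w)$, lie in $\mathcal Z_0$, because $r(A,W)=Z$ does. By separation they coincide, so $Z$ is a function of $W$. Hence $(Z,W)\indep S$, and in particular $W\indep S\mid Z$.
\end{proof}

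\section{Proof of the results for binary treatments (Theorem~\ref{t:bin})}\label{p:bin}

\begin{proof}
\textbf{Step 1. Weighted effects.}
By \eqref{eq:polar}, for every $\mu$-integrable $v$,
\begin{equation}\label{eq:wt}
\E[\1\{A=a\}\,D\,v(Z)]=\int v\,d\mu .
\end{equation}
Taking $v=u(g_Y(a,\cdot))$ proves Part 3, and $u=1$ gives the normalizing constant.

\medskip\noindent\textbf{Step 2. Balance between the arms.}
Let $W$ be admissible. Write $W=T_A(Z)$ with $T_a=e(a,g_Y(a,\cdot))$, and write $Z=r(A,W)$ as in Appendix~\ref{p:true}. Put $c_a(W)=\E[\1\{A=a\}D\mid W]$. Since $W$ is a function of $(A,Y)$ and $W\indep S$, we have $\E[\ell-1\mid W]=0$ in $L^1(P_S)$. By \eqref{eq:polar} this reads
\[
c_1(W)\,\kappa(r(1,W))=c_0(W)\,\kappa(r(0,W)).
\]
Taking norms gives $c_0(W)=c_1(W)=\frac12\E[D\mid W]>0$, and hence $\kappa(r(0,W))=\kappa(r(1,W))$. By \eqref{eq:wt}, $T_0$ and $T_1$ both push $\mu$ forward to the same measure $\nu=c_0P_W$.

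\medskip\noindent\textbf{Step 3. The exact criterion.}
By \eqref{eq:F}, $r(a,T_a(z))=z$ for $\mu$-almost every $z$. Pushing forward gives $T_a(r(a,w))=w$ for $\nu$-almost every $w$. So each $T_a$ is an isomorphism from $\mu$ to $\nu$ with inverse $r(a,\cdot)$, and by Step 2 the map $T_0^{-1}\circ T_1$ is a symmetry. If it is the identity, then $W=T_0(Z)$, and $W$ recovers $Z$ by Theorem~\ref{t:true}.

Conversely, let $\tau$ be a symmetry. Put $W=Z$ on $\{A=0\}$ and $W=\tau(Z)$ on $\{A=1\}$. Then $W$ is a function of $(A,Y)$, and $Y$ is a function of $(A,W)$. For bounded $v$, we have in $L^1(P_S)$
\[
\E[v(W)\mid S=\cdot\,]-\E[v(W)]=\int\{v(\tau(z))-v(z)\}\,\kappa(z)\,\mu(dz)=0,
\]
because $\tau$ preserves $\kappa$ and $\mu$. So $W$ is admissible. If $W=\psi(Z)$, then \eqref{eq:F} applied in each arm gives $Z=\psi(Z)=\tau(Z)$ almost surely. This proves Part 1.

\medskip\noindent\textbf{Step 4. Monotone mechanisms.}
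If $T_0$ and $T_1$ are nondecreasing, the sets $\{T_0\le t\}$ and $\{T_1\le t\}$ are nested. By Step 2 they have the same finite $\mu$-measure, so they differ by a null set. Letting $t$ run over the rationals gives $T_0=T_1$ almost everywhere. Thus $W=T_0(Z)$, and Theorem~\ref{t:true} gives Part 2.
\end{proof}

\section{Proof of separation in Remark~\ref{r:ex}}\label{p:ex}

\begin{proof}
(i) Only $J=\{0,1\}$ needs checking. The identity
\[
c_1G(t+\beta z_1)+c_0\{1-G(t+\beta z_0)\}=1
\]
holds for $t$ in a set of positive Lebesgue measure, hence for all $t$ by analyticity. Letting $t\to\pm\infty$ gives $c_0=c_1=1$. A distribution function has no nonzero period, so $z_0=z_1$.

(ii) Put $x_a=e^{z_a}$, $t=e^s$ and $R(v)=1+v+\dots+v^{k-1}$. The identity $\sum_{a\in J}c_a(x_at)^a/R(x_at)=1$ holds for infinitely many $t$, hence between rational functions. The poles of term $a$ have modulus $1/x_a$, so terms with different $x_a$ cannot cancel each other's poles. Fix one value $x$ among the $x_a$. The nonzero polynomial $\sum_{a\in J:\,x_a=x}c_av^a$ must then be divisible by $R$. Its degree is at most $k-1$, so it is a constant multiple of $R$. Hence $x_a=x$ for every $a$.
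\end{proof}

\end{document}
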